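\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{bm}
\usepackage{natbib}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{example}{Example}

\begin{document}

\title{Short Proofs of Consistency for Manifold Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consistency of an estimator is commonly deduced from uniform convergence of its criterion.
Lin and Lin take this route for manifold regression, which fits a parametric curve to a relation having several outputs per input.
Their criterion, however, needs only a lower bound away from the target and an upper bound at one point.
This paper obtains both bounds from one chain of inequalities, using Wald's local infima and the ordinary law of large numbers.
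The resulting proof of the main consistency theorem has no preliminary lemmas and needs fewer assumptions.
It also gives almost sure convergence, and it extends to the full parameter box.
Hausdorff consistency of the prediction sets is then proved by a sign comparison, without the implicit function theorem.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Classical regression attaches a single predicted output to each input.
A spiral or a hysteresis loop, by contrast, has several outputs over the same input.
For such non-one-to-one relations, \citet{LinLin2026} introduced \emph{manifold regression}.
A parametric curve is fitted by regularized profile optimization (RPO), and predictions are read from slices of the fitted curve.
Their main result, Theorem~1, is the consistency of the fitted shape parameter.
Their Theorem~2 passes from consistent parameters to consistent slices.

The original proof of Theorem~1 establishes a uniform law of large numbers and carries it through a logarithm, a penalty and a profiling step.
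This work avoids all of these stages.
The idea is to merge nearby curves into a thin band.
A band fits every sample at least as well as each curve in it, yet a thin enough band around a wrong curve still has too large a population error.
Thus one sample mean excludes all the curves in the band.

This device is due to \citet{Wald1949}, and the closest earlier argument is its textbook form in \citet[Theorem~5.14]{vanderVaart1998}.
One-sided methods were developed further by \citet{Hess1996}, by \citet{RoysetWets2017} for penalized criteria, and by \citet{BucherSegersStaud2025} for triangular arrays.
The sign comparison used for prediction is also classical; conditions of the same kind appear in level set estimation \citep{Cuevas2006}.
No theorem from these works is invoked below.

The contribution is a short and self-contained proof of each theorem at full strength.
The proofs of \citet{LinLin2026} appear to be the only earlier ones for these statements, and the simplification is claimed relative to them.
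Compared with a derivation from the textbook form of Wald's theorem, the saving is small.
No population minimizer has to be found, and the logarithmic criterion need not be recast as an approximate additive one.
Wald's three steps (monotone convergence, a finite cover and the law of large numbers) remain, and no improvement on them is claimed.

Section~\ref{sec:illustration} explains the idea on an ellipse.
Section~\ref{sec:modeling} treats estimation, Section~\ref{sec:prediction} treats prediction, and Section~\ref{sec:conclusion} closes with remarks on scope.
The proofs are in Appendix~\ref{app:supp}.

\section{An Illustrative Example}
\label{sec:illustration}

Consider the curves $(\cos t,\ \theta\sin t)$, $0\le t\le\eta$, where $\theta>0$ and $\pi\le\eta\le2\pi$.
For $|x|<1$, put $s=\sqrt{1-x^2}$ and $\tau(x)=2\pi-\arccos x$.
The upper branch over $x$ is always present, and the lower branch is present once $\eta\ge\tau(x)$.
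The squared vertical distance from $(x,y)$ to the curve is therefore
\begin{equation}
\label{eq:ellipse}
m_{\theta,\eta}(x,y)=
\begin{cases}
(y-\theta s)^2, & \eta<\tau(x),\\
(|y|-\theta s)^2, & \eta\ge\tau(x).
\end{cases}
\end{equation}

Take $\eta=2\pi$ and merge the ellipses with shapes in $[\theta-r,\theta+r]$, where $0<r<\theta$.
The squared vertical distance to this band is
\[
\Bigl[\max\bigl\{\bigl||y|-\theta s\bigr|-rs,\ 0\bigr\}\Bigr]^2 .
\]
It is at most the loss of every ellipse in the band, and it increases to $m_{\theta,2\pi}(x,y)$ as $r\downarrow0$.
These two properties drive the general proof.

The second property does not require continuity in the parameters.
When $y<0$, the loss \eqref{eq:ellipse} drops by $4\theta s|y|$ as $\eta$ reaches $\tau(x)$.
It takes the lower value at the jump, so its infimum over a shrinking parameter neighborhood still tends to its value at the center.

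\section{Manifold Regression Model}
\label{sec:modeling}

This section recalls the RPO estimator and states its consistency, first on an admissible set and then on the full parameter box.

\subsection{Regularized Profile Optimization}

A parameter $a=(\bm\theta,\eta)$ in the box $\mathcal B=\Theta\times[\eta_{\min},\eta_{\max}]\subset\mathbb R^p\times[0,\infty)$ specifies the plane curve $(\psi_x(t;\bm\theta),\psi_y(t;\bm\theta))$, $0\le t\le\eta$.
Here $\bm\theta$ is the shape parameter and $\eta$ is the domain volume.
The latent roots of an input and the loss of an observation are
\[
\mathcal T_a(x)=\{t\in[0,\eta]:\psi_x(t;\bm\theta)=x\},
\qquad
m_a(x,y)=\inf_{t\in\mathcal T_a(x)}\{y-\psi_y(t;\bm\theta)\}^2 .
\]
Throughout, $(X_i,Y_i)$, $i\ge1$, are independent copies of a pair $(X,Y)$.
Put $R_n(a)=n^{-1}\sum_{i=1}^n m_a(X_i,Y_i)$ and $R(a)=\mathbb E\,m_a(X,Y)$.
For fixed $\lambda>0$, the RPO objective is
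\[
J_n(a)=\frac12\log R_n(a)+\frac{\lambda}{n}\eta .
\]
The conventions are $\inf\varnothing=\infty$, $\log0=-\infty$ and $\log\infty=\infty$.

\citet{LinLin2026} call a set $\mathcal A\subseteq\mathcal B$ \emph{admissible} when two requirements hold.
First, almost surely $\mathcal T_a(X)\ne\varnothing$ for all $a\in\mathcal A$.
Second, each $m_a$ is measurable, and $a\mapsto m_a(X,Y)$ is almost surely continuous on $\mathcal A$.
An \emph{RPO estimator} is a measurable $\hat a_n=(\hat{\bm\theta}_n,\hat\eta_n)\in\mathcal A$ that minimizes $J_n$ over $\mathcal A$ with probability tending to one.
Write $\Theta_{\mathcal A}$ for the projection of $\mathcal A$ on $\Theta$, and let
$J_p(\bm\theta)=\inf\{\frac12\log R(\bm\theta,\eta):(\bm\theta,\eta)\in\mathcal A\}$.

\begin{theorem}
\label{thm:rpo}
Let $\mathcal A$ be nonempty, compact and admissible, and let $\bm\theta^\star\in\Theta_{\mathcal A}$ satisfy
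\begin{equation}
\label{eq:id}
\inf_{\bm\theta\in\Theta_{\mathcal A}:\ \|\bm\theta-\bm\theta^\star\|\ge\epsilon}J_p(\bm\theta)>J_p(\bm\theta^\star)
\qquad\text{for every }\epsilon>0 .
\end{equation}
(i) Almost surely, every $J_n$ has a minimizer over $\mathcal A$.
(ii) Every RPO estimator satisfies $\hat{\bm\theta}_n\xrightarrow{p}\bm\theta^\star$.
(iii) If, almost surely, $\hat a_n$ minimizes $J_n$ for all large $n$, then $\hat{\bm\theta}_n\to\bm\theta^\star$ almost surely.
\end{theorem}

Part (ii) contains Theorem~1 of \citet{LinLin2026}.
That statement also assumes a Gaussian sampling model, continuity of $\psi_y$, and $\inf_{\mathcal A}R>0$.
The first two assumptions provide an integrable envelope for the uniform law, and the third provides a Lipschitz constant for the logarithm.
Here the loss is bounded only from below, so nonnegativity takes the place of the envelope.
The logarithm is simply inverted, so it needs no Lipschitz constant.
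The modulus of continuity and the profiled empirical criterion of the original proof also disappear.

\subsection{RPO on the Full Box}

The original theory presupposes an admissible set, whereas the search in practice runs over $\mathcal B$.
Equation~\eqref{eq:ellipse} shows that $\mathcal B$ need not be admissible even for an ellipse.
The proof of Theorem~\ref{thm:rpo} covers this case as well.

\begin{proposition}
\label{prop:box}
Theorem~\ref{thm:rpo} remains true if admissibility is replaced by continuity of $\psi_x$ and $\psi_y$ on $[0,\eta_{\max}]\times\Theta_{\mathcal A}$.
In particular, one may then take $\mathcal A=\mathcal B$ when $\Theta$ is compact.
\end{proposition}

Proposition~\ref{prop:box} allows roots to appear and vanish as the parameter moves, and it allows infinite losses.
The reason is that a limit of roots is again a root, which makes the loss lower semicontinuous.

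\begin{example}[Ellipse modeling]
\label{ex:ellipse}
Let $X=\cos T$ and $Y=\theta_0\sin T+\varepsilon$, where $\theta_0>0$, $T$ is uniform on $[0,2\pi]$, and $\varepsilon\sim\mathcal N(0,\sigma^2)$ is independent of $T$, with $\sigma>0$.
Put $S=|\sin T|$.
By \eqref{eq:ellipse}, the minimum of $R(\theta,\eta)$ over $\eta\in[\pi,2\pi]$ is $\mathbb E(|Y|-\theta S)^2$.
This is a strictly convex quadratic in $\theta$ with minimizer $\theta^\star=\mathbb E(|Y|S)/\mathbb E(S^2)$.
Hence \eqref{eq:id} holds, and Proposition~\ref{prop:box} applies, on $\Theta\times[\pi,2\pi]$ for every compact $\Theta\subset(0,\infty)$ containing $\theta^\star$.
\end{example}

In this example $\mathbb E(|Y|\mid T)>\theta_0S$, so $\theta^\star>\theta_0$.
Thus it is a substantive assumption that \eqref{eq:id} holds at the data-generating value.
Bias of this kind is familiar when each observation is assigned to its best-fitting class \citep{BryantWilliamson1978}.

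\section{Manifold Prediction}
\label{sec:prediction}

This section turns from the fitted parameters to the slices of the fitted curve.

\subsection{Manifold Sliced Prediction}

The prediction set at an input $x$ is $\mathcal F_a(x)=\{\psi_y(t;\bm\theta):t\in\mathcal T_a(x)\}$.
The Hausdorff distance $d_H$ between two nonempty compact sets is the least $r$ such that each set lies within distance $r$ of the other.
It is taken to be infinite if exactly one set is empty.
Write $a^\star=(\bm\theta^\star,\eta^\star)$ for the target parameter.

\begin{theorem}
\label{thm:slice}
Let $\hat a_n\xrightarrow{p}a^\star$, and let $\psi_x$ and $\psi_y$ be continuous on $[0,\eta^\star+\delta]\times\mathcal N$, where $\delta>0$ and $\mathcal N$ is a neighborhood of $\bm\theta^\star$.
Suppose that the zeros of $\psi_x(\cdot\,;\bm\theta^\star)-x_0$ in $[0,\eta^\star+\delta]$ are $0<t_1<\dots<t_K<\eta^\star$, and that this function changes sign at each of them.
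Then $d_H\{\mathcal F_{\hat a_n}(x_0),\mathcal F_{a^\star}(x_0)\}\xrightarrow{p}0$.
\end{theorem}

Theorem~2 of \citet{LinLin2026} assumes continuously differentiable maps with $\partial_t\psi_x(t_k;\bm\theta^\star)\ne0$.
A nonzero derivative forces a sign change, so that theorem is a special case.
Its original proof constructs a unique continuous branch of roots through each $t_k$.
The Hausdorff distance does not count roots, however, so it suffices to find some root near each $t_k$ and none elsewhere.
One sign comparison gives both facts.

\subsection{Manifold Sliced Inverse Prediction}

The inverse prediction set at an output $y$ is
$\mathcal G_a(y)=\{\psi_x(t;\bm\theta):t\in[0,\eta],\ \psi_y(t;\bm\theta)=y\}$.
The following statement contains Corollary~1 of \citet{LinLin2026}.

\begin{corollary}
\label{cor:inverse}
If the assumptions of Theorem~\ref{thm:slice} hold with $\psi_y(\cdot\,;\bm\theta^\star)-y_0$ in place of $\psi_x(\cdot\,;\bm\theta^\star)-x_0$, then
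$d_H\{\mathcal G_{\hat a_n}(y_0),\mathcal G_{a^\star}(y_0)\}\xrightarrow{p}0$.
\end{corollary}

\section{Conclusion}
\label{sec:conclusion}

Both consistency theorems for manifold regression follow from order comparisons.
For estimation, a band fits at least as well as any curve in it.
For prediction, a small perturbation preserves signs away from the roots.
Uniform convergence of the criterion and differentiability of the curve are both unnecessary.

Two limitations of the original theory remain.
Identification is assumed, and Example~\ref{ex:ellipse} shows that the identified shape can differ from the generating one.
Convergence of $\hat\eta_n$ is a hypothesis of Theorem~\ref{thm:slice} and is not supplied by Theorem~\ref{thm:rpo}.

\appendix

\section{Supplementary Material}
\label{app:supp}

This appendix proves the results in the order stated.
Beyond elementary analysis and the monotone convergence theorem, it uses only the strong law of large numbers: the sample mean of i.i.d.\ variables with values in $[0,\infty]$ converges almost surely to their expectation, finite or not.
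(The infinite case follows from the bounded case by truncation.)

\subsection{Proof of Theorem~\ref{thm:rpo}}

\begin{proof}
Almost surely $e^{2J_n(a)}=e^{2\lambda\eta/n}R_n(a)$ is continuous on the compact set $\mathcal A$, which gives (i).
For a closed ball $U$ of the metric space $\mathcal A$, put $m_U=\inf_{a\in U}m_a$, and let $R_n(U)$ and $R(U)$ be its sample mean and expectation.
The infimum is measurable, since almost surely it can be taken over a fixed countable dense subset of $U$.

Fix $\epsilon>0$ and let $D=\{(\bm\theta,\eta)\in\mathcal A:\|\bm\theta-\bm\theta^\star\|\ge\epsilon\}$.
By \eqref{eq:id}, some $b=(\bm\theta^\star,\eta_b)\in\mathcal A$ has $R(b)<R(a)$ for all $a\in D$.
As a ball $U$ shrinks to its center $a\in D$, we have $m_U\uparrow m_a$ almost surely.
By monotone convergence, $R(U)>R(b)$ for some positive radius.
Since $D$ is compact, finitely many such balls $U_1,\dots,U_N$ cover it.

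If a minimizer $a$ of $J_n$ lies in $U_j$, then
\begin{equation}
\label{eq:chain}
R_n(U_j)\ \le\ R_n(a)\ \le\ e^{2J_n(a)}\ \le\ e^{2J_n(b)}\ =\ e^{2\lambda\eta_b/n}R_n(b).
\end{equation}
Let $E_n$ be the event that, for some $j$, the left end of \eqref{eq:chain} is at most the right end.
By the strong law, the left end tends to $R(U_j)$ and the right end to $R(b)<R(U_j)$.
So almost surely only finitely many $E_n$ occur, and in particular $\mathbb P(E_n)\to0$.
Outside $E_n$ no minimizer lies in $D$, which proves (ii) and (iii).
\end{proof}

\subsection{Proof of Proposition~\ref{prop:box}}

\begin{proof}
The preceding proof uses admissibility for three purposes: measurability of $m_a$ and $m_U$, existence of a minimizer, and the limit $m_U\uparrow m_a$.
The last two need only lower semicontinuity of $a\mapsto m_a(x,y)$.
We check measurability and lower semicontinuity by the usual compactness argument behind Berge's maximum theorem \citep[Chapter~17]{AliprantisBorder2006}.

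For compact $U\subseteq\mathcal A$ and $0\le c<\infty$, the set
\[
\Gamma=\bigl\{(t,a,x,y):\ a=(\bm\theta,\eta)\in U,\ 0\le t\le\eta,\ x=\psi_x(t;\bm\theta),\ \{y-\psi_y(t;\bm\theta)\}^2\le c\bigr\}
\]
is closed and bounded.
Both $m_a(x,y)$ and $m_U(x,y)=\inf_{a\in U}m_a(x,y)$ are infima of a continuous function over a compact set, so they are attained when finite.
Hence
\[
\{(x,y):m_U(x,y)\le c\}
\quad\text{and}\quad
\{(a,x,y):a\in U,\ m_a(x,y)\le c\}
\]
are projections of $\Gamma$, and are compact.
The first set shows that $m_U$ is Borel, also when $U$ is a single point.
The second, with $U=\mathcal A$, shows that the loss is lower semicontinuous.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:slice}}

\begin{proof}
Write $f_{\bm\theta}(t)=\psi_x(t;\bm\theta)-x_0$ and fix $\epsilon>0$.
Choose $\gamma\in(0,\delta)$ so small that the intervals $I_k=[t_k-\gamma,t_k+\gamma]$ are disjoint subsets of $(0,\eta^\star-\gamma)$, and that for $\bm\theta\in\mathcal N$,
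\begin{equation}
\label{eq:output}
|\psi_y(t;\bm\theta)-\psi_y(t_k;\bm\theta^\star)|\le\epsilon
\qquad\text{whenever } t\in I_k \text{ and } \|\bm\theta-\bm\theta^\star\|\le\gamma .
\end{equation}
Let $C$ be $[0,\eta^\star+\delta]$ with the interiors of the $I_k$ removed.
Then $C$ is compact and $f_{\bm\theta^\star}^2>0$ on $C$.
By continuity, every $a=(\bm\theta,\eta)$ in some neighborhood $V$ of $a^\star$ satisfies $\bm\theta\in\mathcal N$, $\|a-a^\star\|\le\gamma$, and
\[
f_{\bm\theta}\,f_{\bm\theta^\star}>0\quad\text{on } C .
\]

Let $a\in V$, so that $\bigcup_kI_k\subset[0,\eta]\subset[0,\eta^\star+\delta]$.
Every zero of $f_{\bm\theta}$ in $[0,\eta]$ lies in some $I_k$, because there is none in $C$.
Every $I_k$ contains a zero, because $f_{\bm\theta}$, like $f_{\bm\theta^\star}$, has opposite signs at its endpoints.
By \eqref{eq:output}, $d_H\{\mathcal F_a(x_0),\mathcal F_{a^\star}(x_0)\}\le\epsilon$.
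Since $\mathbb P(\hat a_n\in V)\to1$, the theorem follows.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:inverse}}

\begin{proof}
Apply Theorem~\ref{thm:slice} to the curve $(\psi_y,\psi_x)$ at the input $y_0$.
\end{proof}

\end{document}
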